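# Sketched Distance Penalties for Computing the Normalized Maximum Likelihood of Convex Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of the normalized maximum likelihood (NML) distribution for Gaussian regression with $n$ observations, when the mean is restricted to a convex set or charged a convex penalty. The logarithm $R$ of its normalizing constant is the minimax regret under logarithmic loss. General log-concave integration computes $R$ to additive error $\varepsilon$ with $\tilde O(n^3/\varepsilon^2)$ least-squares fits. We show that $\mathrm{poly}(k,1/\varepsilon)$ fits suffice, where $k\ge1$ is any given bound on $R$ (for a penalty, on the value of $R$ at half the penalty). The number of fits has no further dependence on the sample size, the number of parameters or the diameter of the model. The algorithm rests on a dimension reduction theorem: a Gaussian sketch with $O(k/\varepsilon^2)$ rows preserves $R$ up to $\varepsilon$, once the squared distance to the model is replaced by the distance itself. This number of rows is optimal. For constraint sets, the same cost bound holds for every predictive density of the minimax forecaster. Finally, $\Omega(k)$ fits are necessary, and neither randomization nor convexity can be dropped.

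## 1. Introduction

Let $y\in\mathbb R^n$ be modeled as $\mathcal N(\theta,I_n)$, and let $P:\mathbb R^n\to[0,\infty]$ be a convex penalty on the mean. The problem studied here is to compute
$$
R(P)=\log Z(P),\qquad Z(P)=(2\pi)^{-n/2}\int_{\mathbb R^n}e^{-U_P(y)}\,dy,\qquad U_P(y)=\min_\theta\Big\{\tfrac12|y-\theta|^2+P(\theta)\Big\}.\tag{1}
$$
For a convex constraint set $K$, the penalty is $0$ on $K$ and $\infty$ elsewhere. Then $U_P=\frac12\mathrm{dist}(\cdot,K)^2$, and we write $R(K)$. For the Lasso with design matrix $A$, the penalty is $P(\theta)=\min\{\lambda\|\beta\|_1:A\beta=\theta\}$.

The density $\pi_P\propto e^{-U_P}$ is the NML distribution (Shtarkov, 1987), called the luckiness NML when a penalty is present (Grünwald, 2007). It is the minimax forecaster under logarithmic loss, and $R(P)$ is its regret. Minimum description length selects among models by minimizing $U_P(y)+R(P)$. The same type of normalizer determines the width of regret-based confidence sets (Clerico et al., 2025). Comparing two code lengths requires $R(P)$ to small *additive* error.

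Exact algorithms are known for special families, such as multinomials (Kontkanen and Myllymäki, 2007), and quadratic penalties give a closed form (Dwivedi et al., 2023). The expansion of Rissanen (1996) applies to a fixed smooth model as $n\to\infty$. For high-dimensional penalties, Miyaguchi and Yamanishi (2018) replace the normalizer by an upper bound. Mourtada (2023) identifies $Z(K)$ with the Wills functional of convex geometry and characterizes $R(K)$ up to a constant factor. Lau and Choi (2026) develop a coarea formula and a sampling method for nonsmooth estimators; we know of no polynomial bound for that approach.

Since $U_P$ is convex and one fit evaluates it, general log-concave integration also applies to (1). The integration algorithm of Kook and Vempala (2025), with the rounding of Liu et al. (2026), uses $\tilde O(n^3/\varepsilon^2)$ fits. We have not seen this consequence stated for NML, but it is immediate, and we take it as the bound to improve. It ignores the complexity of the model, although learning is possible precisely when $R$ is much smaller than $n$.

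### 1.1 Our Approach and Contributions

Let $G$ be an $m\times n$ matrix of independent standard Gaussians, and let $\kappa_m$ be the volume of the unit ball in $\mathbb R^m$. We replace (1) by
$$
R_G(P)=\log Z_G(P),\qquad Z_G(P)=\frac1{c_m}\int_{\mathbb R^m}e^{-U_G(z)}\,dz,\qquad U_G(z)=\inf_\theta\big\{|z-G\theta|+P(\theta)\big\},\tag{2}
$$
where $c_m=\int e^{-|z|}dz=m!\,\kappa_m$. For a constraint set, $U_G$ is the distance to $GK$. For the Lasso, it is the optimal value of a square-root Lasso (Belloni et al., 2011) with $m$ observations.

The residual in (2) is deliberately not squared. A Gaussian sketch distorts $j$-dimensional volumes by a factor that depends on $j$. The weight $e^{-|z|}$ cancels this factor in expectation for all $j<m$ at once. Our contributions are the following.

- **Dimension reduction.** With $m=O(k/\varepsilon^2)$ rows, $|R_G(P)-R(P)|\le\varepsilon$ with probability $0.98$ (Theorem 2.6). The main step is a variance bound. We write the gradient of the integral with respect to $G$ as an average of Jacobians of the fitted mean, and control that average by exact determinant moments.
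- **Computation.** $R(P)$ can be computed to additive error $\varepsilon$ with $\mathrm{poly}(k,1/\varepsilon)$ fits of the original model (Theorem 2.8). For constraint sets, this extends to all marginal and predictive densities of $\pi_P$ (Corollary 2.10).
- **Lower bounds.** Every estimator based on the sketch needs $\Omega(k/\varepsilon^2)$ rows, and every algorithm needs $\Omega(k)$ fits. Deterministic algorithms need $n$ fits, and nonconvex sets need $e^{\Omega(k)}$ fits (Section 2.3).

| Method | Models | Guarantee | Number of fits |
|---|---|---|---|
| Rissanen (1996) | fixed, smooth | asymptotic in $n$ | none |
| Miyaguchi and Yamanishi (2018) | convex penalties | upper bound | none |
| Mourtada (2023) | constraint sets | constant factor | not an algorithm |
| Log-concave integration | all convex | additive $\varepsilon$ | $\tilde O(n^3/\varepsilon^2)$ |
| Theorem 2.8 | all convex | additive $\varepsilon$ | $\mathrm{poly}(k,1/\varepsilon)$ |

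*Table 1: Approaches to evaluating $R$. The notation $\tilde O$ hides logarithms, including that of the scale of the model.*

### 1.2 Related Work

Densities with a factor $e^{-\mathrm{dist}(\cdot,K)^2/\delta}$ serve as unconstrained substitutes for constrained targets in Brosse et al. (2017) and Gürbüzbalaban et al. (2024). The latter bound the volume of the sublevel sets of a distance penalty by dilating the body. Lemma C.1(b) is a dilation argument of the same kind.

For constraint sets, the mean of (2) can be read off from the formula of Tsirelson (1986) for Gaussian images of convex bodies; see Remark 2.7. Paouris et al. (2019) study the concentration of intrinsic volumes of such images. Our variable $J$ below is the analogue for penalties of the intrinsic volume random variable of Lotz et al. (2020). The Prékopa–Leindler inequality was applied to the Wills functional by Alonso-Gutiérrez et al. (2021), and its behavior under dilation is also treated by Mourtada (2023).

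Gaussian designs reweighted by determinants appear in Dereziński et al. (2020). Pilanci and Wainwright (2015) show that sketching approximately preserves the solution of a constrained least-squares problem. Here we must preserve an integral over all responses, to relative error $\varepsilon$.

Notation is collected in Appendix A, and all proofs are in Appendix D.

## 2. Main Results

A *penalty* is a convex, lower semicontinuous function $P:\mathbb R^n\to[0,\infty]$ with $P(0)=0$. For a constraint set, the last condition is arranged by translating the set by one fitted vector.

**Assumption 2.1.** $P$ is a penalty, and a number $k\ge\max\{1,R(P/2)\}$ is given.

We always have $0\le R(P)\le R(P/2)$, and for a constraint set $P/2=P$. One valid choice of $k$ then comes from the Gaussian width (Appendix B), and sharper ones come from the characterization in Mourtada (2023). For example, $k=O(n^{1/3})$ for bounded isotonic regression.

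**Assumption 2.2.** Given $y\in\mathbb R^n$ and $\lambda>0$, an oracle returns the minimizer $\theta$ of $\frac12|y-\theta|^2+\lambda P(\theta)$ and the value $P(\theta)$. One call is a *fit*.

For a constraint set, a fit is a Euclidean projection.

### 2.1 Bounding the Gap Between $R_G$ and $R$

We first treat a strongly convex penalty $Q$. The gradient $T=\nabla Q^*$ of its conjugate is Lipschitz. Its derivative $H(g)$ exists and is symmetric positive semidefinite for almost every $g$. Put $X(g)=Q(T(g))$, and let $e_j(H)$ be the $j$-th elementary symmetric polynomial of the eigenvalues of $H$. The first lemma introduces an integer $J$ that plays the role of the degrees of freedom of the fit.

**Lemma 2.3.** *Let $Q$ be a strongly convex penalty with $R(Q/2)\le k$, and let $\gamma$ be the standard Gaussian measure. Then*
$$
\nu(dg,\,J=j)=Z(Q)^{-1}e^{-X(g)}e_j(H(g))\,\gamma(dg),\qquad 0\le j\le n,
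$$
*is a probability measure, and $\mathbb E_\nu e^{J/5}\le e^k$.*

Let $\theta(z)$ be the unique minimizer in (2) for the penalty $Q$, and let $\Omega_G=\{z:z\ne G\theta(z)\}$. On this set, the sketched integral has an exact mean.

**Lemma 2.4.** *In the setting of Lemma 2.3, let $m\ge2$ and let $\chi\ge0$ be measurable. Then*
$$
\mathbb E\,\frac1{c_m}\int_{\Omega_G}\chi(U_G)\,e^{-U_G}\,dz=Z(Q)\,\mathbb E_\nu\big[\mathbf 1\{J<m\}\,\chi(X+\Gamma_{m-J})\big],
$$
*where, given $(g,J)$, the variable $\Gamma_{m-J}$ has the Gamma distribution with shape $m-J$ and scale $1$.*

With $\chi=1$, the right side is $Z(Q)\,\nu(J<m)$, which is close to $Z(Q)$ once $m$ is a large multiple of $k$. The next lemma controls the fluctuations.

**Lemma 2.5.** *In the setting of Lemma 2.4, suppose that $Q\le M$ on its domain. Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,M+1]$ and $\chi=1$ on $[M+2,\infty)$. Then $F(G)=c_m^{-1}\int\chi(U_G)e^{-U_G}dz$ satisfies*
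$$
\mathrm{Var}\sqrt F\le\frac{Z(Q)}4\,\mathbb E_\nu\Big[\mathbf 1\{J<m\}\,\frac J{m-J}\Big].
$$

Convexity arguments remove the cutoff, the bound on $Q$ and the strong convexity. This gives the dimension reduction theorem.

**Theorem 2.6.** *There is a universal constant $C$ with the following property. Under Assumption 2.1, if $0<\varepsilon\le1$ and $m\ge Ck/\varepsilon^2$, then*
$$
\Pr\big(|R_G(P)-R(P)|\le\varepsilon\big)\ge0.98 .
$$

**Remark 2.7.** For a constraint set, $Z(K)=\sum_{j}V_j(K/\sqrt{2\pi})$, where $V_j$ is the $j$-th intrinsic volume (Mourtada, 2023). The formulas of Steiner, Kubota and Tsirelson give $\mathbb E Z_G(K)=\sum_{j\le m}V_j(K/\sqrt{2\pi})$. Lemma 2.4 is the counterpart of this identity for penalties. The proofs below do not use intrinsic volumes.

### 2.2 Computing the Minimax Regret and the Minimax Forecaster

The algorithm has three steps.

1. Add a very small ridge term to $P$, obtaining a strongly convex penalty $Q$.
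2. Draw $G$ with $m=O(k/\varepsilon^2)$ rows.
3. Compute $Z_G(Q)$ from the volumes of the convex sets $\{U_G\le t\}\subset\mathbb R^m$.

Membership in these sets is decided through the dual formula
$$
U_G(z)=\max_{u\in\mathbb R^m,\ |u|\le1}\big\{\langle u,z\rangle-Q^*(G^\top u)\big\}.\tag{3}
$$
This is a concave problem in $m$ variables, and one fit gives the value and gradient of its objective.

**Theorem 2.8.** *Under Assumptions 2.1 and 2.2, let $0<\varepsilon\le1$ and $0<\delta\le1/2$. A randomized algorithm returns $\widehat R$ with $|\widehat R-R(P)|\le\varepsilon$ with probability at least $1-\delta$. It uses $\mathrm{poly}(k,1/\varepsilon)\log(1/\delta)$ fits and $n\cdot\mathrm{poly}(k,1/\varepsilon)\log(1/\delta)$ further real operations. The polynomials are universal.*

**Remark 2.9.** We have not optimized the degree of these polynomials. If a solver for the $m$-row problem in (2) is available, any log-concave integration algorithm can be run on $U_G$, with dimension $m$ in place of $n$. When $k/\varepsilon^2$ exceeds $n$, it is better to integrate (1) directly.

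Sequential prediction requires the marginal densities $\pi(y_1,\dots,y_t)$ of the NML distribution. A *weighted fit* returns a minimizer of $\sum_iw_i(y_i-\theta_i)^2$ over $K$, for given weights $w_i\ge0$.

**Corollary 2.10.** *Let $K$ be compact and convex, and let $k\ge\max\{1,R(K)\}$ be given. For every $t$ and every $y_1,\dots,y_t\in\mathbb R$, the densities $\pi(y_1,\dots,y_t)$ and $\pi(y_t\mid y_1,\dots,y_{t-1})$ can be computed within a factor $e^{\pm\varepsilon}$, with probability $1-\delta$, using $\mathrm{poly}(k,1/\varepsilon)\log(1/\delta)$ weighted fits.*

### 2.3 Lower Bounds

The sketch size in Theorem 2.6 cannot be improved by processing the sketch differently.

**Proposition 2.11.** *Let $k\ge10$ and $0<\varepsilon\le1$. Suppose an estimator sees $P$ only through the function $U_G$. If it is within $\varepsilon$ of $R(P)$ with probability $3/4$ for every $P$ satisfying Assumption 2.1, then $m\ge\lfloor k\rfloor/(200\varepsilon^2)$.*

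The last result shows that polynomial dependence on $k$, randomization and convexity are all needed in Theorem 2.8.

**Proposition 2.12.** *Let $k$ exceed a universal constant. Consider algorithms that access a compact set $K\ni0$ with $R(K)\le k$ through nearest-point queries, and return $R(K)$ to within $1$ with probability $3/4$. In the worst case:*

*(a) they need $\Omega(k)$ queries for convex sets;*

*(b) if deterministic, they need at least $n$ queries for convex sets in $\mathbb R^n$;*

*(c) they need $\Omega(e^{k/2})$ queries for general sets, even when $n=1$.*

## 3. Conclusion

For convex Gaussian models of complexity at most $k$, the number of fits needed to compute the minimax regret to constant additive error is $k^{\Theta(1)}$, whatever the sample size. The number of Gaussian measurements needed for error $\varepsilon$ is $\Theta(k/\varepsilon^2)$. The results assume Gaussian noise of known variance and a known bound $k$. The optimal exponents in the number of fits remain open.

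## Appendix A. Notation

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The unit ball of $\mathbb R^m$ is $\mathbb B$, and $\sigma$ is surface measure on its boundary $\mathbb S^{m-1}$, of total mass $m\kappa_m$. The conjugate of $Q$ is $Q^*(g)=\sup_\theta\{\langle g,\theta\rangle-Q(\theta)\}$. The minimizer in (1) is $\hat\theta(y)$. The letters $C$ and $C_0$ denote large universal constants, and $C$ may change from line to line.

## Appendix B. Quoted Results

Besides the area formula for Lipschitz maps, we use the following.

1. **Gaussian Poincaré inequality.** If $f$ is $C^1$ and square integrable, then $\mathrm{Var}f(G)\le\mathbb E|\nabla f(G)|^2$.
2. **Prékopa–Leindler inequality.** If $h(\frac{x+y}2)\ge\sqrt{f(x)g(y)}$ for all $x,y$, then $(\int h)^2\ge\int f\int g$. Marginals of log-concave functions are log-concave.
3. **Brunn–Minkowski inequality.** If a convex set $L\subset\mathbb R^m$ has volume $\kappa_ma^m$, then $\mathrm{vol}(L+t\mathbb B)\ge\kappa_m(a+t)^m$.
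4. **McMullen's inequality** (McMullen, 1991; see Mourtada, 2023). For compact convex $K$ and $\xi\sim\gamma$, we have $R(K)\le\mathbb E\sup_{\theta\in K}\langle\xi,\theta\rangle$.
5. **Volume computation** (Dyer et al., 1991). Given a membership oracle for a convex body $L$ with $r\mathbb B\subseteq L\subseteq r'\mathbb B$, a randomized algorithm finds $\mathrm{vol}(L)$ within a factor $e^{\pm\eta}$ with probability $1-\delta$. It uses $\mathrm{poly}(m,\log(r'/r),1/\eta,\log(1/\delta))$ queries and operations.
6. **Ellipsoid method** (Bubeck, 2015, Section 2.2). The maximum of a concave function $f:\mathbb B\to[-b,b]$ can be found to within $\tau$ using $O(m^2\log(2+b/\tau))$ evaluations of $f$ and its gradient, with polynomial work per evaluation.

## Appendix C. Technical Lemmas

**Lemma C.1.** *Let $P$ satisfy Assumption 2.1.*

*(a) $\mathbb E_{\pi_P}e^{P(\hat\theta)/2}\le e^k/Z(P)\le e^k$.*

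*(b) For every $G$, the function $U_G$ is convex, nonnegative and $1$-Lipschitz, with $U_G(0)=0$. Moreover,*
$$
\int_{\{U_G>2m\}}e^{-U_G}\le(2/e)^m\int e^{-U_G}.
$$

**Lemma C.2.** *Let $Q$ be a strongly convex penalty and $m\ge2$. The map*
$$
\Phi(u,\rho)=G\,T(G^\top u)+\rho u
$$
*is a locally Lipschitz bijection from $\mathbb S^{m-1}\times(0,\infty)$ onto the open set $\Omega_G$. At $z=\Phi(u,\rho)$, with $g=G^\top u$, we have $\theta(z)=T(g)$ and $U_G(z)=X(g)+\rho$. The map $\theta$ is Lipschitz on $\{\rho\ge\rho_0\}$ for every $\rho_0>0$.*

*Let the columns of $O_u$ be an orthonormal basis of $u^\perp$. Put $B=O_u^\top G$ and $H=H(g)$. For almost every $(G,u,\rho)$, the Jacobian determinant of $\Phi$ is*
$$
\Delta=\det(\rho I_{m-1}+BHB^\top),
$$
*and the derivative of $\theta$ at $\Phi(u,\rho)$ is $\theta'=HB^\top(\rho I_{m-1}+BHB^\top)^{-1}O_u^\top$.*

**Lemma C.3.** *Let $k\ge1$ and $m\ge C_0k$. Let $Q$ be a strongly convex penalty with $R(Q/2)\le k$ and $Q\le m/20$ on its domain. With probability at least $0.99$,*
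$$
|R_G(Q)-R(Q)|\le C\sqrt{k/m}.
$$

## Appendix D. Technical Proofs

### Proof of Lemma C.1

(a) Using $\hat\theta(y)$ as a candidate for the penalty $P/2$ gives $U_{P/2}(y)\le U_P(y)-P(\hat\theta(y))/2$. Integration gives $Z(P)\,\mathbb E_{\pi_P}e^{P(\hat\theta)/2}\le Z(P/2)\le e^k$. Also $Z(P)\ge1$, because $U_P(y)\le|y|^2/2$.

(b) The first properties are immediate from (2). They imply $U_G(z/2)\le U_G(z)/2$. Hence
$$
\int_{\{U_G>2m\}}e^{-U_G}\le e^{-m}\int e^{-U_G(z)/2}dz\le e^{-m}\int e^{-U_G(z/2)}dz=(2/e)^m\int e^{-U_G}.\qquad\square
$$

### Proof of Lemma C.2

By strong convexity, the minimizer $\theta(z)$ is unique and continuous in $(z,G)$. Thus $\Omega_G$ is open.

Suppose $z-G\theta=\rho u$ with $\rho>0$ and $|u|=1$. Then $\theta$ is the minimizer exactly when $G^\top u\in\partial Q(\theta)$, that is, when $\theta=T(G^\top u)$. This proves bijectivity and the formulas for $\theta(z)$ and $U_G(z)$.

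For two points $z_i=\Phi(u_i,\rho_i)$, monotonicity of $T$ gives
$$
\langle z_1-z_2,u_1-u_2\rangle\ge\langle\rho_1u_1-\rho_2u_2,u_1-u_2\rangle=\tfrac12(\rho_1+\rho_2)|u_1-u_2|^2 .
$$
So $|u_1-u_2|\le|z_1-z_2|/\rho_0$ when $\rho_1,\rho_2\ge\rho_0$. Since $T$ is Lipschitz, so is $\theta=T(G^\top u)$ on this set.

For fixed $u$, the vector $G^\top u$ is standard Gaussian. By Fubini's theorem, $H(G^\top u)$ exists for almost every $(G,u)$. At such a point, a tangent vector $(O_uw,\dot\rho)$ produces
$$
\dot\theta=HB^\top w,\qquad \dot z=GHB^\top w+\rho O_uw+\dot\rho u,\qquad O_u^\top\dot z=(\rho I+BHB^\top)w .
$$
In the basis $(O_u,u)$, the derivative of $\Phi$ is block triangular with diagonal blocks $\rho I+BHB^\top$ and $1$. This gives $\Delta$. Solving the last equation for $w$ gives $\theta'$. $\square$

### Proof of Lemma 2.3

We have $\hat\theta(y)=\theta$ exactly when $\theta=T(y-\theta)$. So $g\mapsto g+T(g)$ is a Lipschitz bijection of $\mathbb R^n$, and $U_Q(g+T(g))=|g|^2/2+X(g)$. The area formula gives
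$$
Z(Q)=\int e^{-X}\det(I+H)\,d\gamma=\sum_{j=0}^n\int e^{-X}e_j(H)\,d\gamma.\tag{4}
$$
Thus $\nu$ is a probability measure, under which $g+T(g)$ has law $\pi_Q$. Lemma C.1(a) gives $\mathbb E_\nu e^{X/2}\le e^k/Z(Q)$.

Let $Q_2(\theta)=2Q(\theta/2)$, whose conjugate is $2Q^*$. Applying (4) to $Q_2$ gives
$$
Z(Q_2)=\int e^{-2X}\det(I+2H)\,d\gamma=Z(Q)\,\mathbb E_\nu\big[2^Je^{-X}\big].
$$
For all $y,y',\theta$, convexity of the squared norm gives
$$
\tfrac12\Big|\frac{y+y'}2-\frac\theta2\Big|^2+Q\Big(\frac\theta2\Big)\le\tfrac12\Big(\tfrac12|y-\theta|^2+Q_2(\theta)\Big)+\tfrac14|y'|^2 .
$$
Hence $U_Q(\frac{y+y'}2)\le\frac12U_{Q_2}(y)+\frac14|y'|^2$, and the Prékopa–Leindler inequality yields $Z(Q_2)\le Z(Q)^2$. By Hölder's inequality,
$$
\mathbb E_\nu2^{J/3}\le\big(\mathbb E_\nu2^Je^{-X}\big)^{1/3}\big(\mathbb E_\nu e^{X/2}\big)^{2/3}\le Z(Q)^{1/3}\big(e^k/Z(Q)\big)^{2/3}\le e^k .
$$
Finally, $2^{1/3}\ge e^{1/5}$. $\square$

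### Proof of Lemma 2.4

Fix $u$. The vector $g=G^\top u$ and the $(m-1)\times n$ matrix $B=O_u^\top G$ are independent and standard Gaussian. Condition on $g$ and use an eigenbasis of $H$, with eigenvalues $h_1,\dots,h_n$. In this basis $B$ is still standard Gaussian.

For a set $S$ of columns, put $\Delta_S=\det(B_S^\top B_S)$, with $\Delta_\emptyset=1$. Expanding $\Delta=\rho^{m-1}\det(I_n+\rho^{-1}HB^\top B)$ in principal minors gives
$$
\Delta=\sum_{|S|<m}a_S\Delta_S,\qquad a_S=\rho^{m-1-|S|}\prod_{i\in S}h_i\ge0.\tag{5}
$$
By Gram–Schmidt, when $|S|=j$, the minor $\Delta_S$ is a product of independent chi-square variables with $m-1,\dots,m-j$ degrees of freedom. Therefore
$$
\mathbb E\Delta_S=\frac{(m-1)!}{(m-1-j)!},\qquad \mathbb E[\Delta\mid g]=(m-1)!\sum_{j<m}e_j(H)\frac{\rho^{m-1-j}}{(m-1-j)!}.\tag{6}
$$
Change variables by Lemma C.2, and use $c_m=(m-1)!\,\sigma(\mathbb S^{m-1})$. The left side of the claimed identity becomes
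$$
\sum_{j<m}\int e^{-X}e_j(H)\int_0^\infty\chi(X+\rho)\,\frac{\rho^{m-1-j}e^{-\rho}}{(m-1-j)!}\,d\rho\,d\gamma,
$$
which is the right side. $\square$

### Proof of Lemma 2.5

Write $\psi(t)=\chi(t)e^{-t}$. The domain of $Q$ is compact. So $\theta$ is bounded, and $U_G(z)\ge|z|-O(1)$ locally uniformly in $G$.

Since $Q\le M$ on its domain, the residual satisfies $\rho\ge U_G-M$. On the open set $\{U_G>M\}$, the envelope theorem shows that $U_G(z)$ is continuously differentiable in $(z,G)$, with
$$
\nabla_zU_G=u,\qquad\nabla_GU_G=-u\,\theta^\top .
$$
Hence $F$ is positive and $C^1$, and
$$
\nabla F=-\frac1{c_m}\int\nabla_z[\psi(U_G)]\,\theta^\top dz=\frac1{c_m}\int\psi(U_G)\,(\theta')^\top dz .
$$
The integration by parts is valid because $\rho\ge1$ on the support of $\psi(U_G)$. There $\theta$ is bounded and Lipschitz, while $\psi(U_G)$ and its gradient decay exponentially.

The Cauchy–Schwarz inequality, the bound $\psi(t)\le e^{-t}$ and Lemma C.2 now give
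$$
\frac{|\nabla F|^2}F\le\frac1{c_m}\int\psi(U_G)|\theta'|^2dz\le\frac1{c_m}\int_{\mathbb S^{m-1}}\int_0^\infty e^{-X-\rho}\,\Delta\,|\theta'|^2\,d\rho\,d\sigma(u).\tag{7}
$$

Fix $u,g,\rho$, and regard $\Delta$ as a function of $B$. Its gradient is $2\Delta(\rho I+BHB^\top)^{-1}BH$, so $\Delta|\theta'|^2=|\nabla_B\Delta|^2/(4\Delta)$. Similarly,
$$
\frac{|\nabla_B\Delta_S|^2}{4\Delta_S}=\Delta_S\,\mathrm{tr}\big[(B_S^\top B_S)^{-1}\big]=\sum_{i\in S}\Delta_{S\setminus\{i\}},
$$
by Cramer's rule. Applying Cauchy–Schwarz to the sum (5) gives
$$
\Delta|\theta'|^2=\frac{|\sum_Sa_S\nabla_B\Delta_S|^2}{4\sum_Sa_S\Delta_S}\le\sum_{|S|<m}a_S\sum_{i\in S}\Delta_{S\setminus\{i\}} .
$$
For $|S|=j$, formula (6) shows that the inner sum has mean $\frac j{m-j}\mathbb E\Delta_S$. Take expectations in (7) and integrate as in the proof of Lemma 2.4. The result is
$$
\mathbb E\frac{|\nabla F|^2}F\le Z(Q)\,\mathbb E_\nu\Big[\mathbf 1\{J<m\}\frac J{m-J}\Big].
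$$
The Gaussian Poincaré inequality for $\sqrt F$ finishes the proof. $\square$

### Proof of Lemma C.3

Put $M=m/20$ and $Z=Z(Q)\in[1,e^k]$, and take $F$ from Lemma 2.5. Lemma 2.3 gives $\mathbb E_\nu J\le5k$ and $\nu(J>m/2)\le e^{k-m/10}$. For $C_0$ large,
$$
\mathbb E_\nu\Big[\mathbf 1\{J<m\}\frac J{m-J}\Big]\le\frac{10k}m+me^{k-m/10}\le\frac{12k}m .
$$
So $\mathrm{Var}\sqrt F\le3Zk/m$.

If $J\le m/2$, Chebyshev's inequality gives $\Pr(\Gamma_{m-J}<M+2)\le8/m$. Since $\chi(U_G)$ vanishes outside $\Omega_G$, Lemma 2.4 yields $Z(1-9/m)\le\mathbb EF\le Z$. Hence $(\mathbb E\sqrt F)^2\ge Z(1-12k/m)$, and
$$
\mathbb E\big(\sqrt{F/Z}-1\big)^2\le2-2\sqrt{1-12k/m}\le24k/m .
$$
By Markov's inequality, with probability at least $0.99$,
$$
|\log F-\log Z|\le C\sqrt{k/m}\qquad\text{and}\qquad F\le2e^k.\tag{8}
$$

It remains to bound the part removed by the cutoff. Define $a$ by $\mathrm{vol}\{U_G\le M+2\}=\kappa_ma^m$. Then $0\le Z_G(Q)-F\le a^m/m!$. Since $U_G$ is $1$-Lipschitz, the Brunn–Minkowski inequality gives $\mathrm{vol}\{U_G\le M+2+t\}\ge\kappa_m(a+t)^m$. Therefore
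$$
F\ge\frac1{c_m}\int_{\{U_G>M+2\}}e^{-U_G}\ge\frac{e^{-M-2}}{m!}\int_0^\infty\big((a+t)^m-a^m\big)e^{-t}dt=e^{-M-2}\sum_{j<m}\frac{a^j}{j!}.
$$
Suppose $a\ge m/4$. Markov's inequality for a Poisson variable of mean $m/4$ shows that the last sum is at least $\frac34e^{m/4}$. Then $F\ge e^{m/5-3}$, which contradicts (8) for $C_0$ large.

On the event (8) we thus have $a<m/4$, and $Z_G(Q)-F\le(e/4)^m$. Since $Z\ge1$, the lemma follows. $\square$

### Proof of Theorem 2.6

First let $P$ be strongly convex, so that $Z_G(P)$ is finite. Let $P^M$ equal $P$ on $\{P\le M\}$ and $\infty$ elsewhere. Then $R(P^M/2)\le k$. The functions $U_{P^M}$ and $U_P$ agree wherever $P(\hat\theta)\le M$, so Lemma C.1(a) gives
$$
(1-e^{k-M/2})\,Z(P)\le Z(P^M)\le Z(P).
$$
Put $f(M)=R_G(P^M)$. Apply Lemma C.3 to $P^{m/40}$ and $P^{m/20}$. With probability at least $0.98$, both $f(m/40)$ and $f(m/20)$ lie within $\eta=C\sqrt{k/m}$ of $R(P)$.

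The function $(z,M)\mapsto\inf\{|z-G\theta|+P(\theta):P(\theta)\le M\}$ is jointly convex. Hence $f$ is concave, and
$$
f(2m)\le f(m/20)+78\big(f(m/20)-f(m/40)\big)\le R(P)+157\eta .
$$
Wherever $U_G\le2m$, the minimizer satisfies $P\le2m$. Lemma C.1(b) therefore gives $e^{f(2m)}\ge(1-(2/e)^m)Z_G(P)$. Also $R_G(P)\ge f(m/20)$. Together these bounds give $|R_G(P)-R(P)|\le C\sqrt{k/m}$, which proves the theorem in this case.

For general $P$, apply this to $P_i=P+|\cdot|^2/i$, which satisfies Assumption 2.1 with the same $k$. By monotone convergence, $R(P_i)\to R(P)$ and $R_G(P_i)\to R_G(P)$ for every $G$. With probability at least $0.98$, the inequality $|R_G(P_i)-R(P_i)|\le\varepsilon$ holds for infinitely many $i$. On that event it passes to the limit. $\square$

### Proof of Theorem 2.8

We obtain success probability $0.95$. The median of $O(\log(1/\delta))$ independent runs then gives the theorem.

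*Step 1: the ridge term.* If $P(\theta)\le1$, then $U_P(y)\le1+\frac12\mathrm{dist}(y,[0,\theta])^2$. Integration gives $e^k\ge Z(P)\ge|\theta|/(e\sqrt{2\pi})$. By convexity, every $\theta$ therefore satisfies
$$
|\theta|\le\sqrt{2\pi}\,e^{k+1}\big(1+P(\theta)\big).
$$
Since $(1+p)^2\le4e^{p/2}$ for $p\ge0$, Lemma C.1(a) gives $\mathbb E_{\pi_P}|\hat\theta|^2\le200e^{3k}$.

Set $s=\varepsilon e^{-3k}/400$ and $Q=P+\frac s2|\cdot|^2$. We have $U_P\le U_Q\le U_P+\frac s2|\hat\theta|^2$. Jensen's inequality gives $0\le R(P)-R(Q)\le\varepsilon/4$. One fit with $y=g/s$ and $\lambda=1/s$ returns $\nabla Q^*(g)$ and determines $Q^*(g)$.

*Step 2: the sketch.* Take $m=\lceil Ck/\varepsilon^2\rceil$, and let $U_G$ refer to $Q$. By Theorem 2.6, with probability $0.98$ we have $|R_G(Q)-R(Q)|\le\varepsilon/4$. Assume this event, so that $Z_G(Q)\le e^{k+1}$.

If $U_G(z)\le1$, then $U_G\le1+\mathrm{dist}(\cdot,[0,z])$. Hence $Z_G(Q)\ge|z|c_{m-1}/(ec_m)\ge|z|/(2em)$, using $\kappa_m\le2\kappa_{m-1}$. By convexity, the sets $L_t=\{U_G\le t\}$ satisfy
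$$
t\,\mathbb B\subseteq L_t\subseteq2me^{k+2}\max\{1,t\}\,\mathbb B.\tag{9}
$$

*Step 3: reduction to volumes.* Put $\eta=\varepsilon/16$ and $N=\lceil2m/\eta\rceil$. Draw $\zeta$ uniformly from $[0,\eta]$, and let $t_i=\zeta+i\eta$ for $1\le i\le N$. Define
$$
I=\sum_{i<N}\big(e^{-t_i}-e^{-t_{i+1}}\big)\mathrm{vol}(L_{t_i})+e^{-t_N}\mathrm{vol}(L_{t_N}).
$$
This is the integral of $e^{-\bar U}$ over $L_{t_N}$, where $\bar U(z)$ is the least $t_i\ge U_G(z)$. Since $U_G\le\bar U\le U_G+2\eta$, Lemma C.1(b) gives
$$
e^{-2\eta}\big(1-(2/e)^m\big)Z_G(Q)\le I/c_m\le Z_G(Q).
$$
Estimate each volume within a factor $e^{\pm\eta}$, with failure probability $1/(100N)$. By (9), the volume algorithm may be given the radii $r=\eta$ and $r'=2m(2m+1)e^{k+2}$, which do not depend on $\zeta$. Each run makes at most $q=\mathrm{poly}(k,1/\varepsilon)$ membership queries, and we enforce this limit.

Let $\widehat I$ be the resulting estimate of $I$, and return $\widehat R=\log(\widehat I/c_m)$. If all runs succeed, the error is at most $\varepsilon/2+3\eta-\log(1-(2/e)^m)\le\varepsilon$.

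*Step 4: evaluating $U_G$.* Formula (3) is Fenchel duality. To bound its objective independently of $n$, let
$$
h(g)=\sup_\theta\big\{\langle g,\theta\rangle-\tfrac12|\theta|^2-\tfrac12P(\theta)\big\},\qquad\text{so that}\qquad\int e^h\,d\gamma=Z(P/2)\le e^k .
$$
Substitute $\theta=2\vartheta/s$ in the definition of $Q^*(2g)$, and use $\frac s2P(2\vartheta/s)\ge P(\vartheta)$. This gives $Q^*(2g)\le\frac4sh(g)$.

Let $\mathcal V$ be a $\frac12$-net of $\mathbb S^{m-1}$ with at most $5^m$ points, so that $\mathbb B\subseteq\mathrm{conv}(2\mathcal V)$. By Markov's inequality and a union bound, with probability $0.99$ we have $h(G^\top v)\le k+2m+5$ for all $v\in\mathcal V$. Convexity then gives
$$
0\le Q^*(G^\top u)\le\frac4s(k+2m+5)\qquad\text{for all }u\in\mathbb B.
$$
For $|z|\le r'$, the ellipsoid method therefore evaluates $U_G(z)$ to within $\tau$ with $\mathrm{poly}(k,1/\varepsilon,\log(1/\tau))$ fits. Points with $|z|>r'$ are rejected directly.

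*Step 5: exact membership answers.* Fix $G$ and the random choices of the $N$ volume runs. Each run is then a binary decision tree with at most $2^q$ possible query points, and the tree does not depend on $\zeta$.

Take $\tau=\eta2^{-q}/(200N)$. The probability over $\zeta$ that some possible query $z$ of some run $i$ has $|U_G(z)-t_i|\le\tau$ is at most $N2^q\cdot2\tau/\eta=0.01$. Outside this event, evaluation to within $\tau$ answers every membership query correctly. Moreover, $\log(1/\tau)=\mathrm{poly}(k,1/\varepsilon)$.

The failure probabilities add up to at most $0.05$. Each fit is accompanied by $O(mn)$ operations to apply $G$ and $G^\top$, and the remaining work takes place in $\mathbb R^m$. $\square$

### Proof of Corollary 2.10

The case $t=n$ needs only $R(K)$ and one fit. Let $t<n$, and split vectors as $\theta=(\theta_{\le t},\theta_{>t})$. One weighted fit gives a minimizer $\theta^\circ$ of $\frac12|y_{\le t}-\theta_{\le t}|^2$ over $K$, with minimum value $\ell$. Define a penalty on $\mathbb R^{n-t}$ by
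$$
P_t(v)=\min\big\{\tfrac12|y_{\le t}-\theta_{\le t}|^2-\ell:\ \theta\in K,\ \theta_{>t}=\theta^\circ_{>t}+v\big\},
$$
with $\min\emptyset=\infty$. Integrating out $y_{>t}$ gives
$$
\pi(y_{\le t})=(2\pi)^{-t/2}e^{-\ell}\,Z(P_t)/Z(K).
$$
A fit for $P_t$ is a weighted fit for $K$, with weight $\lambda$ on the first $t$ coordinates and $1$ on the others.

Let $K'$ be the projection of $K$ on its last $n-t$ coordinates. Since $P_t\ge0$ and its domain is a translate of $K'$, we have $Z(P_t/2)\le Z(K')$. In the integral defining $Z(K)$, moving the supremum over $\theta$ outside the integral over $y_{\le t}$ gives $Z(K')\le Z(K)$. So $P_t$ satisfies Assumption 2.1 with the same $k$, for every $y_{\le t}$.

Apply Theorem 2.8 to $P_t$ and $K$. A predictive density is a ratio of two marginals. $\square$

### Proof of Proposition 2.11

Take $n=\lfloor k\rfloor$ and $P_a(\theta)=|\theta|^2/(2a)$ with $1\le a\le3$. Then $R(P_a)=\frac n2\log(1+a)$ and $R(P_a/2)\le\frac n2\log7\le k$. The function $U_G$ depends on $(a,G)$ only through $\sqrt a\,G$.

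Compare $a=1$ with $a=1+b$, where $b=20\varepsilon/n\le2$. The values of $R$ differ by $\frac n2\log(1+b/2)>2\varepsilon$. The Kullback–Leibler divergence between the two laws of $\sqrt a\,G$ is
$$
\frac{mn}2\big(b-\log(1+b)\big)\le\frac{100m\varepsilon^2}n .
$$
A successful estimator forces total variation distance at least $1/2$. By Pinsker's inequality the divergence is then at least $1/2$, so $m\ge n/(200\varepsilon^2)$. $\square$

### Proof of Proposition 2.12

(a) Let $n=2p+1$. Let $K$ be the centered ball of radius $r=C\sqrt p$ in a uniformly random subspace $E$ of dimension $d\in\{p,p+1\}$. Then
$$
Z(K)=(2\pi)^{-d/2}\kappa_d\int_0^\infty(r+t)^d\,t\,e^{-t^2/2}dt .
$$
The ratio of the two values is at least $r\kappa_{p+1}/(\sqrt{2\pi}\kappa_p)$. This exceeds $e^3$ for $C$ large, because $\kappa_{p+1}/\kappa_p\asymp p^{-1/2}$. McMullen's inequality gives $R(K)\le r\sqrt{p+1}$, so we may take $p=\Omega(k)$. A successful algorithm thus determines $d$.

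Answer each query with its orthogonal projection on $E$, which determines its projection on $K$. We use rotation invariance, as in matrix-vector query lower bounds (Sun et al., 2019). Let $V$ be the span of the past queries and answers. The projection is already known on $V$, so we may assume that the next query is a unit vector $y\in V^\perp$.

After $i$ such queries, $\dim V=2i$ almost surely. Given the past, $E\cap V^\perp$ is a uniform subspace of $V^\perp$ of dimension $d-i$. The next answer is $by+\sqrt{b(1-b)}\,w$, where $w$ is a uniform unit vector in $V^\perp\cap y^\perp$, independent of $b$. With $\alpha=(p-i)/2$, the law of $b$ is $\mathrm{Beta}(\alpha,\alpha+\frac12)$ if $d=p$, and $\mathrm{Beta}(\alpha+\frac12,\alpha)$ otherwise.

In terms of the digamma function $\Psi$, the divergence between these laws is
$$
\tfrac12\big(\Psi(\alpha+\tfrac12)-\Psi(\alpha)\big)\le\frac1{2\alpha}=\frac1{p-i}.
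$$
With at most $p/10$ queries, the total divergence is at most $1/9$. Pinsker's inequality rules out success probability $3/4$.

(b) Run the algorithm on $K=\{0\}$, for which $R(K)=0$. If it makes fewer than $n$ queries, some unit vector $v$ is orthogonal to all of them. The segment $[0,rv]$ gives the same answers. Its complexity $\log(1+r/\sqrt{2\pi})$ equals $k$ for a suitable $r$, so the algorithm fails on one of the two sets.

(c) Let $N=\lfloor e^{k/2}\rfloor$ and $K_0=\{0,e^k,2e^k,\dots,Ne^k\}\subset\mathbb R$. Obtain $K_i$ by filling in the $i$-th gap of $K_0$. Then
$$
Z(K_0)\le N+1,\qquad \frac{e^k}{\sqrt{2\pi}}\le Z(K_i)\le N+1+\frac{e^k}{\sqrt{2\pi}}\le e^k .
$$
So $R(K_i)-R(K_0)>2$. With ties broken consistently, the answers for $K_i$ and $K_0$ differ only on queries inside the $i$-th gap. For uniformly random $i$, a run on $K_0$ with $q$ queries visits that gap with probability at most $q/N$. Success therefore requires $q\ge N/2$. $\square$
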